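# Recovering the growth function of the chemostat from the mean performances of periodic controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chemostat whose dilution rate alternates periodically between two fixed values, and of which only the mean output concentration is measured. We ask whether these means determine a growth function of class $C^2$ that crosses the lower rate with positive slope.

For one fixed period they do: the means along the stable branch issued from the lower rate determine the function on all the concentrations that this branch visits. For increasing functions, the recovery is Lipschitz with respect to the $C^1$ norm of the data. For Haldane kinetics whose peak lies between the two rates, it reaches the inhibition zone in open loop.

For one fixed mean rate and all periods they do not, if the function is increasing and exceeds the upper rate at the feed concentration (one value of the mean rate is left aside).

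Finally, under a transversality condition, an arbitrarily small open set of experiments determines the function near the two switching concentrations, unless its graph follows two hyperbolas of an explicit family there. This exception is derived from Lie's theorem on translation surfaces, and it does occur among strictly convex kinetics.

*Key words:* Chemostat model, periodic control, value function, inverse problem, identifiability, translation surfaces.

## 1 Introduction

Periodic operation can lower the mean output concentration of a bioreactor, by an amount that depends on the kinetics of the micro-organisms [1,2,5]. We study what this amount reveals about the kinetics. With biomass expressed in substrate units, the chemostat model reads
$$\dot s=-\mu(s,x)x+D(s_{in}-s),\qquad \dot x=(\mu(s,x)-D)x,$$
where the dilution rate $D$ takes values in $[D_-,D_+]$, with $0\le D_-<D_+$. Periodic solutions with a positive mean rate satisfy $x=s_{in}-s$, so that
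$$\dot s=(D-\nu(s))(s_{in}-s),\qquad \nu(s):=\mu(s,s_{in}-s). \tag{1}$$

Bayen, Rapaport and Tani [1] minimize the mean $\langle s\rangle_T$ over the $T$-periodic solutions with a given mean rate $\langle D\rangle_T=\bar D$. When $\nu$ is strictly convex and increasing, they prove [1, Prop. 4] that the minimum is attained, up to a time shift, by the square wave
$$D(t)=\begin{cases}D_+,&0\le t<t_+,\\ D_-,&t_+\le t<T,\end{cases}\qquad t_+=T\,\frac{\bar D-D_-}{D_+-D_-}. \tag{2}$$

This control does not involve $\nu$, so it can be applied to a culture of unknown kinetics, convex or not. We denote by $V_T(\bar D)$ the mean of $s$ along the resulting stable periodic solution (see Sec. 2). In the convex case, $V_T$ is the value function of [1]. Measuring it takes a two-speed pump and one composite sample per experiment. With $s_{in}$ and $D_\pm$ known, we consider three questions.

**Problem 1** *Given $T$, does the curve $\bar D\mapsto V_T(\bar D)$ determine $\nu$?*

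**Problem 2** *Given $\bar D$, does the curve $T\mapsto V_T(\bar D)$ determine $\nu$?*

**Problem 3** *What is determined by the values $V_T(\bar D)$ for $(T,\bar D)$ close to one operating point?*

The closest earlier work is [13], where the performances of periodic controls serve to discriminate between growth models. Here we look for the function itself, with no parametric form. Non-parametric identification has been studied with richer measurements or inputs. Busvelle and Gauthier [3] use the time course of the output. Steady-state experiments need a continuum of pump rates, and miss the decreasing part of $\nu$, where equilibria are unstable. Sieber et al. [12] reach that part with a feedback on on-line measurements of $s$. We know of no uniqueness result from open-loop averaged data.

Sec. 2 shows that the gradient of the data encodes a chord of the graph of $\nu$. We answer Pb. 1 positively in Sec. 3 and Pb. 2 negatively in Sec. 4, under the assumptions stated there. Sec. 5 treats Pb. 3 and its exceptional kinetics, and Sec. 6 applies the results to the usual growth functions. The classical algebraic argument that we need is proved in the Appendix.

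## 2 Assumptions and preliminaries

All growth functions in this paper satisfy the following assumption.

**A0.** The function $\nu$ is $C^2$ on $[0,s_{in}]$ and $\nu(0)=0$. The equation $\nu=D_-$ has a smallest root $s_-\in[0,s_{in})$, and $\nu'(s_-)>0$.

Some statements also require monotonicity.

**A1.** One has $\nu'>0$ on $(0,s_{in}]$.

Let $I=(s_-,s_+)$ be the largest interval of this form in $(0,s_{in})$ on which $D_-<\nu<D_+$. We write $x=s_{in}-s$, $y=-\ln x$ and $\nu[a,b]=(\nu(b)-\nu(a))/(b-a)$. Equation (1) then reads $\dot y=D-\nu(s)$. As in [1], we set
$$\eta(s):=\frac1x\left(\frac1{D_+-\nu(s)}+\frac1{\nu(s)-D_-}\right),\qquad s\in I.$$
This function is positive and, since $\nu$ is Lipschitz, it is integrable at neither end of $I$.

For $a<b$ in $I$, the *cycle* $(a,b)$ is the periodic solution that rises from $a$ to $b$ under $D_+$ and returns under $D_-$. Its control has the form (2). We denote its period by $T$, and put $Q=T\bar D$ and $S=T\langle s\rangle_T$.

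**Lemma 1** *The following properties hold.*

*(i) Every cycle satisfies*
$$(T,Q,S)=\int_a^b\big(1,\nu(s),s\big)\,\eta(s)\,ds. \tag{3}$$

*(ii) The integral $\int_0^T\nu'(s)x\,dt$ is positive, that is, the cycle is exponentially stable, if and only if $\nu(a)<\nu(b)$. We then call the cycle stable.*

*(iii) Near a stable cycle, $(a,b)\mapsto(T,\bar D)$ is a $C^3$ diffeomorphism, which defines $V_T(\bar D)=S/T$ locally. If $s=p+q\nu$ is the line through the points of the graph of $\nu$ with abscissas $a$ and $b$, then*
$$\partial_{\bar D}V_T=q=\frac1{\nu[a,b]},\qquad \partial_T(TV_T)=p+q\bar D. \tag{4}$$

**PROOF.** (i) The time spent in $[s,s+ds]$ during one period is $\eta(s)ds$. Moreover $\langle D\rangle_T=\langle\nu(s)\rangle_T$, because $y$ is periodic.

(ii) The linearized equation in the variable $y$ is $\dot e=-\nu'(s)x\,e$, and
$$\int_0^T\nu'(s)x\,dt=\int_a^b\nu'x\eta\,ds=\ln\frac{(D_+-\nu(a))(\nu(b)-D_-)}{(D_+-\nu(b))(\nu(a)-D_-)}.$$

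(iii) The Jacobian of $(a,b)\mapsto(T,Q)$ is $\eta(a)\eta(b)(\nu(a)-\nu(b))\ne0$. As $s-p-q\nu(s)$ vanishes at $a$ and $b$, differentiating (3) gives $dS=p\,dT+q\,dQ$, which is (4). □

Formula (4) is a version of Dupin's theorem, by which the curve of buoyancy centres of a floating body is parallel to the water line [4] (see also [8, Prop. 2.1]). A non-local slope condition also appears in the optimality conditions of [5].

When a second function $\tilde\nu$ is considered, its objects carry a tilde and we put $h:=\nu-\tilde\nu$.

**Lemma 2** *Let $s(\cdot)$ and $\tilde s(\cdot)$ be cycles of $\nu$ and $\tilde\nu$ for the same control (2). Write $\tilde\nu(s)-\tilde\nu(\tilde s)=k(t)(y-\tilde y)$, where $k(t)=\tilde\nu'(\xi)(s_{in}-\xi)$ for some $\xi$ between $s(t)$ and $\tilde s(t)$. If $m:=\int_0^Tk\,dt>0$, then*
$$\|s-\tilde s\|_\infty\le C_0\int_a^b|h|\,\eta\,ds, \tag{5}$$
*with $C_0=s_{in}\exp\big(\int_0^T|k|\,dt\big)/(1-e^{-m})$.*

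**PROOF.** The periodic function $e=y-\tilde y$ solves $\dot e=-ke-h(s)$. Hence
$$(1-e^{-m})\,e(t)=-\int_{t-T}^t\exp\Big(-\int_\tau^tk\Big)h(s(\tau))\,d\tau,$$
and $|s-\tilde s|\le s_{in}|e|$. □

The two cycles switch at the same times, so (5) also bounds $|a-\tilde a|$ and $|b-\tilde b|$.

## 3 Identification with a single period

Fix $T>0$. The cycles of period $T$ are the pairs $(a,\beta(a))$ with $\int_a^{\beta(a)}\eta=T$, and $\beta$ is an increasing bijection of $I$. By (3),
$$\frac{d\bar D}{da}=\frac{\eta(a)}T\big(\nu(\beta(a))-\nu(a)\big).$$

Let $(s_-,a_T)$ be the largest interval of this form on which these cycles are stable. It is non-empty by A0, and we call the corresponding cycles the *principal branch*. Along this branch, $\bar D$ increases from $D_-$ to a limit $D_T$, and the top $b=b(\bar D)$ increases from $s_-$ to a limit $b_T$. This defines $V_T$ on $(D_-,D_T)$, with $V_T\to s_-$ at $D_-$. Under A1 the branch contains every cycle of period $T$, and one has $b_T=s_+$ and $D_T=\nu(s_+)$.

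**Proposition 3** *Let $T>0$, $D_-<D_1<\min(D_T,\tilde D_T)$ and $b_1=b(D_1)$.*

*(i) If $V_T=\tilde V_T$ on $(D_-,D_1]$, then $\nu=\tilde\nu$ on $[s_-,b_1]$.*

*(ii) Assume that both functions satisfy A1, and that $1/K\le\tilde\nu'\le K$ and $|\tilde\nu''|\le K$ on $[\min(s_-,\tilde s_-),s_{in}]$. Then*
$$\max_{[s_-,b_1]}|\nu-\tilde\nu|\le C\sup_{(D_-,D_1]}\big(|V_T-\tilde V_T|+|V_T'-\tilde V_T'|\big),$$
*where $C$ depends on $\tilde\nu$ only through $K$.*

**PROOF.** We begin with a conditional estimate. Let $D_2\in(D_-,D_1]$, and suppose that (5) holds with one constant $C_0$ for all $\bar D\in(D_-,D_2]$. We claim that
$$\max_{[s_-,b(D_2)]}|h|\le C\big(|h(s_-)|+\delta'\big),\qquad \delta':=\sup_{(D_-,D_1]}\Big|\frac1{V_T'}-\frac1{\tilde V_T'}\Big|. \tag{6}$$

By (4),
$$h(b)-h(a)=(b-a)\Big(\frac1{V_T'}-\frac1{\tilde V_T'}+\tilde\nu[\tilde a,\tilde b]-\tilde\nu[a,b]\Big).$$
The last difference is bounded by $\|s-\tilde s\|_\infty\max|\tilde\nu''|$, the maximum being taken on an interval that contains both cycles.

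By A0, one has $c_1\le(s-s_-)\eta(s)\le c_2$ on $(s_-,b_1]$ for two positive constants. The relation $\int_a^b\eta=T$ then gives $b-s_-\le e^{T/c_1}(a-s_-)$, and so
$$(b-a)\max_{[a,b]}\eta\le c_2e^{T/c_1}.$$
Together with (5), this yields
$$|h(b)|\le|h(a)|+(b-a)\delta'+C\int_a^b|h|\,ds. \tag{7}$$

The bottom of a cycle of the branch is the top of a lower one. We can therefore apply (7) to the cycles with tops $b,\ \beta^{-1}(b),\ \beta^{-2}(b),\dots$, which decrease to $s_-$. Summing these inequalities gives
$$|h(b)|\le|h(s_-)|+(b-s_-)\delta'+C\int_{s_-}^b|h|\,ds$$
for all $b\in(s_-,b(D_2)]$. Gronwall's Lemma proves (6).

(i) Letting $\bar D\to D_-$ gives $s_-=\tilde s_-$. Thus $h(s_-)=0$, and also $\delta'=0$. Let $D^*$ be the supremum of the $D_2\in[D_-,D_1]$ such that $s(\cdot)=\tilde s(\cdot)$ for all $\bar D\in(D_-,D_2]$, and suppose that $D^*<D_1$.

As $\bar D\downarrow D^*$, both cycles converge uniformly to the same function. It is the constant $s_-$ if $D^*=D_-$, and a stable cycle of $\tilde\nu$ otherwise. By A0 or Lem. 1(ii), the number $m$ of Lem. 2 has a positive limit. Hence (5) holds with a uniform constant on some interval $(D^*,D^*+\varepsilon]$. It holds trivially on $(D_-,D^*]$.

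By (6), $h=0$ on $[s_-,b(D^*+\varepsilon)]$. Then (5) gives $s(\cdot)=\tilde s(\cdot)$ up to $D^*+\varepsilon$, a contradiction. So $D^*=D_1$, and (6) applies with $D_2=D_1$.

(ii) Let $\delta$ be the supremum in the statement. One has $|s_--\tilde s_-|\le\delta$, hence $|h(s_-)|=|\tilde\nu(\tilde s_-)-\tilde\nu(s_-)|\le K\delta$. By (4), $\delta'\le K\|\nu'\|_\infty\delta$.

Since $|h|\le D_++Ks_{in}$ on $[s_-,b_1]$, we may assume that $\delta\le(s_{in}-b_1)/2$. Then $\langle\tilde x\rangle_T\ge(s_{in}-b_1)/2$, and $|\dot{\tilde y}|\le D_+$ gives $\tilde x\ge e^{-D_+T}(s_{in}-b_1)/2$ at all times. Also $x\ge s_{in}-b_1$. Thus $k$ lies between two positive constants that depend on $\tilde\nu$ only through $K$. Lem. 2 and (6) give the result. □

**Corollary 4**

*(i) Under A1, the function $V_T$ for one period determines $\nu$ on $[s_-,s_+]$ among all functions satisfying A0. It therefore determines $V_{T'}$ for every $T'$.*

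*(ii) Assume that $\nu$ increases strictly on $(s_-,\hat s)$ and decreases strictly on $(\hat s,s_+)$, with $\hat s\in I$. Then $V_T$ determines $\nu$ on $[s_-,b_T]$, where $b_T>\hat s$ for every $T$, and $b_T\to s_+$ as $T\to\infty$.*

**PROOF.** By Prop. 3(i), only the properties of $b_T$ need a proof. Cycles with $a\ge\hat s$ are not stable, so $a_T\in I$ and $\nu(a_T)=\nu(b_T)$. This forces $a_T<\hat s<b_T$. If $b_T\le b^*<s_+$, then $\nu(a_T)\ge\nu(b^*)>D_-$. The interval $[a_T,b_T]$ then lies in a fixed compact subset of $I$, and $T$ is bounded. □

Thus a stable cycle can cross concentrations at which every steady state is unstable, and the means retain the values of $\nu$ there.

## 4 Identification with a single mean rate

In this section we assume A1, fix $\bar D\in(D_-,\nu(s_+))$ and put $\bar s=\nu^{-1}(\bar D)$. For each $T>0$ there is exactly one cycle $(a(T),b(T))$ with mean rate $\bar D$, and
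$$\int_a^{\bar s}(\bar D-\nu)\eta\,ds=\int_{\bar s}^b(\nu-\bar D)\eta\,ds,\qquad a<\bar s<b. \tag{8}$$

The data provide $c(T):=\partial_T(TV_T(\bar D))$. By (4), this is the point of $(a,b)$ where the chord takes the value $\bar D$. In other words,
$$w_a\nu(a)+w_b\nu(b)=\bar D,\qquad w_a:=\frac{b-c}{b-a},\quad w_b:=\frac{c-a}{b-a}. \tag{9}$$
Differentiating (3) with respect to $T$ gives
$$a'=-w_a/\eta(a),\qquad b'=w_b/\eta(b). \tag{10}$$

The cycles are therefore nested. By (8), they tend to $(s_-,s_+)$ as $T\to\infty$. As $T\to0$ they shrink to $\bar s$, and (8) gives $(\bar s-a)/(b-\bar s)\to1$, so that $w_a,w_b\to1/2$.

**Proposition 5**

*(i) Let $\tilde\nu$ satisfy A1 and $\bar D<\tilde\nu(\tilde s_+)$, with $\tilde V_T(\bar D)=V_T(\bar D)$ for all $T\in(0,T_1]$. If $\tilde\nu=\nu$ on one of the intervals $[a(T_1),\bar s]$, $[\bar s,b(T_1)]$, then $\tilde\nu=\nu$ on the other.*

*(ii) Assume that $D_+<\nu(s_{in})$ and*
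$$(s_{in}-s_-)(D_+-\bar D)\ne(s_{in}-s_+)(\bar D-D_-). \tag{11}$$
*Then, for every $N$, there is an $N$-parameter family of distinct functions $\tilde\nu$ such that $\tilde V_T(\bar D)=V_T(\bar D)$ for all $T>0$. They satisfy A1, equal $\nu$ outside a compact subset of $I$, and can be taken arbitrarily $C^2$-close to $\nu$.*

**PROOF.** (i) For $T\le T_1$, both cycles stay in a compact subset of $(0,s_{in})$ and have amplitude $O(T)$. The function $k$ of Lem. 2 lies between two positive constants, so that
$$\|s-\tilde s\|_\infty\le\frac CT\int_a^b|h|\,ds.$$

The point $c$ is common to both functions. For this fixed $c$, let $\Lambda(a,b)=w_a\tilde\nu(a)+w_b\tilde\nu(b)$. Its partial derivatives are $w_a(\tilde\nu'(a)-\tilde\nu[a,b])$ and $w_b(\tilde\nu'(b)-\tilde\nu[a,b])$. They are $O(T)$ on the segment joining $(a,b)$ to $(\tilde a,\tilde b)$. Using (9) for both functions, we get
$$|w_ah(a)+w_bh(b)|=|\Lambda(\tilde a,\tilde b)-\Lambda(a,b)|\le C\int_a^b|h|\,ds.$$

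The weights are bounded away from zero on $(0,T_1]$. If $h=0$ on $[a(T_1),\bar s]$, we obtain $|h(b)|\le C\int_{\bar s}^b|h|\,ds$ for all $b\in(\bar s,b(T_1)]$, and Gronwall's Lemma gives $h=0$. The other case is symmetric.

(ii) The data fix one point of each chord. We let the chord turn about this point and use its slope $\kappa$ as a control. Put
$$\varphi(D)=\frac{(D_+-D)(D-D_-)}{D_+-D_-},$$
so that $1/\eta=x\varphi(\nu)$. In the variables $y_a=-\ln(s_{in}-a)$ and $y_b=-\ln(s_{in}-b)$, system (10) becomes
$$y_a'=-w_a\,\varphi\big(\bar D+\kappa(a-c)\big),\qquad y_b'=w_b\,\varphi\big(\bar D+\kappa(b-c)\big). \tag{12}$$
We regard (12) as a control system in the "time" $T$, with $c(\cdot)$ given. The reference control is $\kappa=\nu[a,b]$. The linearized system is $\zeta'=M\zeta+\omega g\,\delta\kappa$, where
$$\omega=\frac{(c-a)(b-c)}{b-a}>0,\qquad g=\begin{pmatrix}\varphi'(\nu(a))\\ \varphi'(\nu(b))\end{pmatrix}.$$

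As $T\to\infty$, one has $\nu(a)\to D_-$ and $\nu(b)\to D_+$, and $\varphi$ vanishes at these two values. Hence $g\to(1,-1)^\top$, $g'\to0$ and
$$M\to-\frac1{s_+-s_-}\operatorname{diag}\big((s_{in}-s_-)(D_+-\bar D),\ (s_{in}-s_+)(\bar D-D_-)\big).$$
By (11), $\det(g,g'-Mg)$ has a non-zero limit. Choose $0<T_1<T_2$ such that this determinant is non-zero somewhere in $(T_1,T_2)$.

With $\zeta(T_1)=0$, the map $\delta\kappa\in C_c^\infty(T_1,T_2)\mapsto\zeta(T_2)\in\mathbb R^2$ is onto. Otherwise a non-zero row solution of $\lambda'=-\lambda M$ would satisfy $\lambda g\equiv0$, hence $\lambda(g'-Mg)\equiv0$, which is impossible.

Take a subspace of dimension $N+2$ on which this map is onto. The Implicit Function Theorem gives an $N$-parameter family of small perturbations $\tilde\kappa$ whose trajectories $(\tilde a,\tilde b)$ agree with $(a,b)$ at $T_1$ and $T_2$, and hence near these two values. For $T\in[T_1,T_2]$, define
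$$\tilde\nu(\tilde a)=\bar D+\tilde\kappa(\tilde a-c),\qquad \tilde\nu(\tilde b)=\bar D+\tilde\kappa(\tilde b-c),$$
and put $\tilde\nu=\nu$ elsewhere. Since $a'<0<b'$ and all these functions of $T$ are $C^2$, the function $\tilde\nu$ is well defined and $C^2$-close to $\nu$. In particular it satisfies A1. By (12),
$$\frac d{dT}\int_{\tilde a}^{\tilde b}(1,\tilde\nu,s)\,\tilde\eta\,ds=(1,\bar D,c(T)).$$

The reference integrals have the same derivative, and the same values for $T\le T_1$. So, for every $T$, $(\tilde a,\tilde b)$ is the cycle of $\tilde\nu$ with period $T$ and mean rate $\bar D$, and its mean is $V_T(\bar D)$. Finally, $\tilde\kappa$ is the chord slope of this cycle, so distinct perturbations give distinct functions. □

Statement (i) is analogous to the half-inverse theorem of Hochstadt and Lieberman [7] in spectral theory.

## 5 Identification near one operating point

By (3), the surface described by $(T,Q,S)$ has the form $\Gamma(b)-\Gamma(a)$ for a space curve $\Gamma$. It is a translation surface in the classical sense, and Pb. 3 asks whether a piece of it can be generated in two ways. Lie showed that double generation is governed by a plane quartic [9,10]. The special form of $\eta$ allows us to find this quartic.

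We use the coordinates
$$x=s_{in}-s,\qquad z=\frac{2\nu-D_+-D_-}{D_+-D_-},$$
in which $\eta$ is a constant multiple of $1/(x(1-z^2))$. For $\gamma\ne0$ and $k\in\mathbb R$, define the hyperbola
$$\mathcal H(\gamma,k):\quad x=\gamma\Big(z+\frac1z+k\Big).$$

**Proposition 6** *Let $(a_0,b_0)$ and $(\tilde a_0,\tilde b_0)$ be stable cycles of $\nu$ and $\tilde\nu$ with the same $(T_0,\bar D_0)$. Assume that $V_T(\bar D)=\tilde V_T(\bar D)$ near $(T_0,\bar D_0)$, and that*
$$\nu'(a_0),\ \nu'(b_0)\notin\{0,\ \nu[a_0,b_0]\}. \tag{13}$$
*Then one of the following holds.*

*(i) One has $\tilde a_0=a_0$ and $\tilde b_0=b_0$, and $\tilde\nu=\nu$ near these two points.*

*(ii) There are $k$ and $\gamma_1\ne\gamma_2$ such that the graphs of $\nu$ near $b_0$ and of $\tilde\nu$ near $\tilde a_0$ lie on $\mathcal H(\gamma_1,k)$, while those of $\nu$ near $a_0$ and of $\tilde\nu$ near $\tilde b_0$ lie on $\mathcal H(\gamma_2,k)$.*

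**PROOF.** By (4), cycles of $\nu$ and $\tilde\nu$ with the same $(T,\bar D)$ have their chords on the same line, which we write $x=u+vz$. By (13), this line is transversal to the graph of $\nu$ at $a_0$ and $b_0$. Hence $(u,v)$ are local $C^2$ coordinates on the cycles of $\nu$, and thus on the pairs $(T,\bar D)$. Let $(u_0,v_0)$ correspond to $(T_0,\bar D_0)$.

Let $P_i=(x_i,z_i)$, $i=1,\dots,4$, be the points of the graphs at $b,\tilde a,a,\tilde b$, in this order. They are $C^2$ functions of $(u,v)$. Write $z=Z_i(x)$ for the graph near $P_i$, and put
$$\rho_i=\frac{\epsilon_i}{x(1-Z_i^2)},\qquad \epsilon_1=\epsilon_2=1,\quad\epsilon_3=\epsilon_4=-1.$$
The equalities $T=\tilde T$ and $Q=\tilde Q$ give
$$\sum_i\rho_i(x_i)\,dx_i=\sum_iz_i\rho_i(x_i)\,dx_i=0. \tag{14}$$

We apply Lem. 9 of the Appendix. As $u$ varies with $v=v_0$, each $P_i$ describes a neighborhood of its initial position in its graph, which we call the $i$-th arc.

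In case (a) of that lemma, each $z_i$ equals another one. Stability gives $z_3<z_1$ and $z_2<z_4$, so $z_2=z_3$ and $z_1=z_4$. The points are on the same line, hence $P_2=P_3$ and $P_1=P_4$ along the arcs. This is (i).

In case (b), there is a polynomial $F(x,z)$ of degree 4 that vanishes on the four arcs. Its restriction to the initial line has the four simple zeros $P_i$. Moreover
$$F_z=\epsilon_iE\ \text{ on the $i$-th arc},\qquad E:=n\,x(1-z^2),\quad n\ne0.$$

Exactly one irreducible real factor of $F$ vanishes at $P_i$. It vanishes on the $i$-th arc near $P_i$, so by Bézout's theorem it divides $F_z-\epsilon_iE$. No factor is attached to both signs, since it would then divide $E$, which vanishes at none of the $P_i$.

Let $G$ be the product of the distinct factors attached to $P_1,P_2$, and $H$ that of the distinct factors attached to $P_3,P_4$. They are coprime. Each has two zeros on the line without vanishing identically on it, so each has degree at least 2. After normalization, $F=GH$ with $\deg G=\deg H=2$.

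Put $W=G_zH-GH_z$. Modulo $G$ one has $W\equiv F_z\equiv E$, and modulo $H$ one has $W\equiv-F_z\equiv E$. Thus $GH$ divides $W-E$, whose degree is at most 3, and therefore
$$G_zH-GH_z=n\,x(1-z^2). \tag{15}$$

A change of basis in the span of $G$ and $H$ multiplies $W$ by a non-zero constant. One of $G,H$ contains the monomial $z^2$, since otherwise $W$ would not depend on $z$. We can thus take a basis
$$G_0=z^2+g_1(x)z+g_0(x),\qquad H_0=h_1(x)z+h_0(x),$$
with $g_1$ affine. After scaling $H_0$, equation (15) reads
$$h_1z^2+2h_0z+g_1h_0-g_0h_1=x(z^2-1).$$
Hence $h_1=x$, $h_0=0$ and $g_0=1$. Subtracting a multiple of $H_0=xz$ from $G_0$, we may take $g_1$ equal to a constant $k$.

So $G$ and $H$ are independent linear combinations of $z^2+kz+1$ and $xz$. Each vanishes on an arc of the graph of $\nu$, along which $x>0$ and, by (13), $z$ is not constant. Both coefficients of each combination are therefore non-zero, which gives (ii). □

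Conversely, (3) shows that (i) and the equality of the means at $(T_0,\bar D_0)$ imply their equality nearby. Outside case (ii), the local data thus contain exactly the germs of $\nu$ at the two switching concentrations and the three integrals (3).

**Corollary 7** *If $\nu$ is real analytic and not affine on $I$, then Prop. 6 holds without (13), and its conclusion is always (i). If moreover both functions are analytic on $(0,s_{in})$, they coincide.*

**PROOF.** In case (ii), both relations $xz=\gamma_j(z^2+kz+1)$ would extend to the whole graph of $\nu$ over $I$. This gives $z\equiv0$, which is excluded. By analyticity, (13) holds on a dense set of cycles, to which (i) applies. By continuity, the equalities $\tilde a=a$, $\tilde b=b$ and $h(a)=h(b)=0$ then hold for all cycles near $(a_0,b_0)$. □

The exceptional case cannot be removed, even in the class where $V_T$ is the optimal value.

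**Proposition 8** *For any $s_{in}$ and $D_\pm$, there are two $C^\infty$ growth functions, with positive first and second derivatives, whose value functions coincide on a non-empty open set of pairs $(T,\bar D)$, although their cycles there are different.*

**PROOF.** We describe a function by its inverse $x=X(z)$. The conditions $\nu',\nu''>0$ become $X'<0<X''$.

Take a smooth $f$ on $[1/5,4/5]$ with $f'<0<f''$, equal to $z+1/z$ outside $(2/5,3/5)$ but not everywhere. Extend it with the same signs, to the right until it vanishes, and to the left down to $z_0=-(D_++D_-)/(D_+-D_-)$. Put $X_0=\gamma f$, with $\gamma$ chosen so that $X_0(z_0)=s_{in}$. This defines a strictly convex increasing function that satisfies A0.

Let $\ell_0$ be the line through the points of the graph with $z=1/4$ and $z=3/4$. For $(X,\ell)$ close to $(X_0,\ell_0)$, set
$$\mathcal M(X,\ell)=\int(1,z,X)\,\frac{-X'}{X(1-z^2)}\,dz,$$
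where the integral is taken between the two intersection points. By (3), $\mathcal M$ is the image of $(T,Q,S)$ by a fixed invertible linear map.

For $\psi\in C_c^\infty(1/3,2/3)$, an integration by parts shows that the derivative of $\mathcal M(\cdot,\ell_0)$ at $X_0$ in the direction $\psi$ is
$$\int\frac{(2z,\ 1+z^2,\ 2zX_0)}{X_0(1-z^2)^2}\,\psi\,dz.$$
The three numerators are linearly independent on $(1/3,2/3)$. Indeed, up to a factor, their only relation on $(1/3,2/5)$ is $zX_0=\gamma(1+z^2)$, and it fails somewhere in $(2/5,3/5)$. We can thus choose $\psi_1,\psi_2,\psi_3$ whose images form a basis of $\mathbb R^3$.

Let $\chi\in C_c^\infty(1/5,4/5)$ equal $1$ near $1/4$ and $-1$ near $3/4$. Put
$$X=(1+\varepsilon\chi)X_0,\qquad \tilde X=(1-\varepsilon\chi)X_0+\sum_j\lambda_j\psi_j.$$
For small $\varepsilon>0$, the Implicit Function Theorem gives $\lambda=O(\varepsilon)$ such that $\mathcal M(X,\ell_0)=\mathcal M(\tilde X,\ell_0)$. The signs of the first two derivatives are preserved.

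We now move the line. On $\mathcal H(\gamma,0)$, the integrand of $\mathcal M$ has the primitive
$$\Gamma_\gamma(z)=\Big(\ln\frac z{\sqrt{1+z^2}},\ \arctan z,\ -\frac\gamma z\Big).$$
A line $\ell$: $x=u+vz$ close to $\ell_0$ meets this hyperbola at the roots $z',z''\in(0,1)$ of $(\gamma-v)z^2-uz+\gamma$. Vieta's formulas give
$$\Sigma_\gamma(\ell):=\Gamma_\gamma(z')+\Gamma_\gamma(z'')=\Big(\ln\frac\gamma{\sqrt{u^2+v^2}},\ -\arctan\frac uv,\ -u\Big).$$

The same formula holds for $\gamma_\pm=(1\pm\varepsilon)\gamma$. The graph of $X$ follows $\mathcal H(\gamma_+,0)$ near $1/4$ and $\mathcal H(\gamma_-,0)$ near $3/4$, and that of $\tilde X$ does the opposite. Hence
$$\mathcal M(X,\ell)-\mathcal M(\tilde X,\ell)=\text{const}+\Sigma_{\gamma_-}(\ell)-\Sigma_{\gamma_+}(\ell).$$
The right side does not depend on $\ell$, and it vanishes at $\ell_0$.

By transversality and Lem. 1(iii), the lines near $\ell_0$ cover an open set of pairs $(T,\bar D)$, on which the two value functions therefore agree. The cycles differ because the two hyperbolas are disjoint. □

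## 6 Illustrations

The Monod, Haldane, Contois and Hill functions are analytic on $(0,s_{in})$. Whenever one of them satisfies A0 and is not affine, Cor. 7 applies to it. Any small open set of stable experiments then distinguishes it from every other analytic growth function.

For the Contois example of [1], one has $\nu(s)=s/(20-2s)$, $s_{in}=8$, $D_-=0.02$ and $D_+=1.95$, so that $I=(5/13,\,390/49)$. By Cor. 4(i), the value function for $T=15\,h$ determines $\nu$ on this interval, and so does the one for $T=50\,h$. Either of them thus determines the optimal gains for all other periods.

In the same example, condition (11) excludes only one value, $\bar D\approx1.94\,h^{-1}$. By Prop. 5(ii), the optimal cost at $\bar D=0.5\,h^{-1}$ as a function of $T$ [1, Fig. 2] is shared exactly, for all $T>0$, by infinitely many strictly convex growth functions. Apart from $\nu$, none of them is of Contois type, since they agree with $\nu$ on an interval without being equal to it.

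For a Haldane function with peak $\hat s<s_{in}$, take an on/off pump with $D_-=0$ and $D_+>\nu(\hat s)$. Then $I=(0,s_{in})$. By Cor. 4(ii), for any $b<s_{in}$, the means along the principal branch for one sufficiently long period determine $\nu$ on $[0,b]$. No feedback is needed, although the stability that we have proved for these cycles is only local.

## 7 Conclusion

The two parameters of the square wave play different roles in identification. Varying the mean rate at a fixed period determines the growth function along the whole principal branch. For increasing kinetics, varying the period at a fixed mean rate determines one side of the function from the other, but under the assumptions of Prop. 5(ii) it does not determine the function. Varying both near a transversal cycle determines the function near the switching concentrations, apart from an explicit family of pairs of hyperbolic arcs.

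These results concern exact measurements in the periodic regime, and the stability estimate uses one derivative of the data. We have not treated noisy or finitely many measurements. We also leave open whether the curves $T\mapsto V_T(\bar D)$ for two different mean rates determine $\nu$.

## Appendix

The following lemma is the form of Lie's theorem, or converse of Abel's theorem [9,10], used in Sec. 5. The proof by traces and the shock-wave equation is classical (see [6,11,14]). We include it because our arcs are only real and $C^2$.

**Lemma 9** *For $i=1,\dots,4$, let $Z_i$ and $\rho_i$ be $C^2$ functions of one variable, with $\rho_i$ nowhere zero. Let $x_i(u,v)$ be $C^2$ on an open rectangle around $(u_0,v_0)$, with $x_i=u+vz_i$ and $z_i=Z_i(x_i)$. Assume (14). Then $\partial_ux_i\ne0$, and on the segment $v=v_0$ one of the following holds.*

*(a) For every $u$, each $z_i$ is equal to another one.*

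*(b) For every $u$, the $z_i$ are distinct. There are a polynomial $F(x,z)$ of degree 4 and a constant $n\ne0$ such that*
$$F(u+v_0z,z)=\prod_i(z-z_i),\qquad F_z(x_i,z_i)=\frac n{\rho_i(x_i)}.$$

**PROOF.** Differentiation gives $(1-vZ_i')\partial_ux_i=1$ and $(1-vZ_i')\partial_vx_i=z_i$. Thus $\partial_ux_i\ne0$ and $\partial_vx_i=z_i\partial_ux_i$. Put
$$r_i=\rho_i(x_i)\,\partial_ux_i\ne0,\qquad N_j=\sum_ir_iz_i^j.$$

The form $\sum_iz_i^j\rho_i(x_i)\,dx_i$ is closed and equals $N_j\,du+N_{j+1}\,dv$. Hence $\partial_uN_{j+1}=\partial_vN_j$, and (14) means that $N_0=N_1=N_2=0$. In the sense of distributions,
$$\partial_u^{j+1}N_{3+j}=\partial_v^{j+1}N_2=0.$$
As $N_{3+j}$ is continuous, its restriction to $v=v_0$ is a polynomial in $u$ of degree at most $j$. In particular, $N_3$ is a constant $n$ on this segment.

Suppose that $n=0$. By Vandermonde's determinant, the $r_i$ attached to each distinct value of the $z_i$ add up to zero. Since no $r_i$ vanishes, we obtain (a).

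Suppose that $n\ne0$. If the $z_i$ took at most three values, the same argument applied to $N_0=N_1=N_2=0$ would give $N_3=0$. They are therefore distinct, and
$$r_i=\frac n{\prod_{l\ne i}(z_i-z_l)}.$$

It follows that $N_{3+j}/n$ is the complete homogeneous symmetric polynomial of degree $j$ in the $z_i$. The elementary symmetric polynomial $e_j$ is a polynomial in these, homogeneous of weight $j$. So $e_j$ is a polynomial in $u$ of degree at most $j$. We set
$$F(x,z)=\sum_{j=0}^4(-1)^j\,e_j(x-v_0z)\,z^{4-j}.$$
This polynomial satisfies the first identity and has degree 4.

At $(x_i,z_i)$, differentiating that identity in $z$ gives $v_0F_x+F_z=n/r_i$. Differentiating $F(x_i,z_i)=0$ in $u$ gives $F_x\partial_ux_i+F_z\partial_uz_i=0$. Since $\partial_ux_i-v_0\partial_uz_i=1$, we conclude that
$$F_z=(v_0F_x+F_z)\,\partial_ux_i=\frac n{\rho_i(x_i)}.\qquad\square$$
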